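# What does generalized SMO compute? Fixed points of two-example updates for SVM+

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first experiments on learning using privileged information were run with generalized SMO (gSMO), which optimizes the dual of SVM+ over two training examples at a time. We ask what such an algorithm computes. It need not solve the problem it was given, and no working set selection rule repairs this. Nevertheless, every point that no pair of examples can improve yields an *exact* SVM+ solution for a different value of the hyperparameter $C$.

We describe all such points, for arbitrary kernels, and give an $O(n)$ selection rule that converges to them. We determine how far $C$ can be displaced, and both of our bounds are tight, including the constants. Finally, we construct distributions on which SVM+ has test error zero, while every run of gSMO that converges in this sense has test error close to $1/2$ or larger.

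## 1 Introduction

In *Learning Using Privileged Information* [12, 13], every training example $(\mathbf x_i,y_i)$ has a second description $\mathbf x_i^*$, which is absent at test time. Let $\mathbf z_i$ and $\mathbf z_i^*$ be the feature maps of $\mathbf x_i$ and $\mathbf x_i^*$. The SVM+ algorithm, with hyperparameters $C,\gamma>0$, solves

$$\min_{\mathbf w,b,\mathbf w^*,d}\ \frac12\|\mathbf w\|^2+\frac\gamma2\|\mathbf w^*\|^2+C\sum_{i=1}^n\phi_i\quad\text{s.t.}\quad m_i+\phi_i\ge1,\ \ \phi_i\ge0, \tag{1.1}$$

where $m_i=y_i(\mathbf w\cdot\mathbf z_i+b)$ and $\phi_i=\mathbf w^*\cdot\mathbf z_i^*+d$. The dual problem is to maximize

$$D(\boldsymbol\alpha,\boldsymbol\beta)=\sum_i\alpha_i-\frac12\Big\|\sum_i\alpha_iy_i\mathbf z_i\Big\|^2-\frac1{2\gamma}\Big\|\sum_i(\alpha_i+\beta_i-C)\mathbf z_i^*\Big\|^2 \tag{1.2}$$

subject to

$$\sum_iy_i\alpha_i=0,\qquad \sum_i(\alpha_i+\beta_i)=nC,\qquad \alpha_i,\beta_i\ge0. \tag{1.3}$$

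Pechyony, Izmailov, Vashist and Vapnik [8] gave two extensions of Platt's SMO [9] to this problem. Alternating SMO (aSMO) updates two or three variables, and a version of it is proved to converge. Generalized SMO (gSMO) updates all four variables of two examples. It produced the experiments of [12, 13] and was later extended to multitask learning [1]. No convergence theorem for gSMO is given in [8], but Sec. 7.2 there suggests that two gSMO iterations can do the work of one three-variable iteration.

This is not always possible. We therefore ask: *when no pair of examples can be improved, what has been learned?* Let $R$ be the largest distance $\|\mathbf z_i-\mathbf z_j\|$ within a class, and let $\Lambda=R\sqrt{nC}$. Our answer has three parts.

1. The result is exactly the SVM+ classifier for the same $\gamma$ and some $C'$, which is computable from the gradient in $O(n)$ time. Conversely, two margins of the solution at $C'$ determine the values of $C$ for which it traps gSMO.
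2. We always have
$$\frac1{1+\Lambda}\ \le\ \frac{C'}{C}\ \le\ \frac{\big(\Lambda+\sqrt{\Lambda^2+16}\big)^2}{16},$$
and neither bound can be improved for any $\Lambda>0$. The bounds depend neither on $\gamma$ nor on the privileged information.
3. On some training sets every sequence of pairs fails to approach the optimum. This can raise the test error from $0$ to almost $1/2$, even for arbitrarily large i.i.d. samples.

The general theory of decomposition methods guarantees convergence under $k$ equality constraints when $k+1$ variables or blocks are updated together [6, 7, 11]. For SVM+ this means three examples, so the theory does not describe the limits of gSMO. Li et al. [5] obtain simpler dual constraints by modifying the learning problem. Lapin et al. [4] study exact SVM+ solutions and their relation to weighted SVM. The idea of trading a variable margin for a change of $C$ comes from $\nu$-SVM [2, 10]. There the variable margin is part of the formulation, while here the optimizer creates it. To our knowledge, the fixed points of gSMO have not been characterized before.

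Sec. 2 fixes the notation and Sec. 3 reviews gSMO. Sec. 4 characterizes the fixed points, and Sec. 5 shows how to reach them. Sec. 6 contains the examples that defeat every selection rule. Sec. 7 proves tightness and Sec. 8 concludes.

## 2 Definitions

We assume that both labels occur in the training set. For a point $\theta=(\boldsymbol\alpha,\boldsymbol\beta)$ satisfying (1.3), let

$$s=\sum_i\alpha_i,\qquad \mathbf w=\sum_i\alpha_iy_i\mathbf z_i,\qquad \mathbf w^*=\frac1\gamma\sum_i(\alpha_i+\beta_i-C)\mathbf z_i^*,$$

so that $D=s-\frac12\|\mathbf w\|^2-\frac\gamma2\|\mathbf w^*\|^2$. For any offsets $b,d$, the equalities in (1.3) give

$$\sum_i\alpha_im_i=\|\mathbf w\|^2,\qquad \sum_i(\alpha_i+\beta_i-C)\phi_i=\gamma\|\mathbf w^*\|^2. \tag{2.4}$$

If a direction $\mathbf u=(\mathbf u^\alpha,\mathbf u^\beta)$ preserves these equalities, then, again for any offsets, its *slope* is

$$\nabla D(\theta)\cdot\mathbf u=\sum_iu_i^\alpha(1-m_i-\phi_i)-\sum_iu_i^\beta\phi_i. \tag{2.5}$$

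Such a direction is *feasible* if every variable that it decreases is positive.

By strict convexity, all optimal $\theta$ have the same $\mathbf w,\mathbf w^*$, and hence the same $s$. They have $\boldsymbol\alpha\ne0$, because the maximum of $D$ is positive. Complementary slackness at one support vector of each class then determines $b$ and $d$. Thus (1.1) has a unique solution (see also [4]).

**Definition 2.1.** A feasible point is *pair-optimal* if $D$ cannot be increased, subject to (1.3), by changing only $\alpha_i,\alpha_j,\beta_i,\beta_j$, for any $i\ne j$.

We also need to attach a classifier to a point that may not be optimal.

**Definition 2.2.** Given a feasible $\theta$, set $d=-\min_i\mathbf w^*\cdot\mathbf z_i^*$ and

$$e_\pm=\min_{i:\,y_i=\pm1}(y_i\,\mathbf w\cdot\mathbf z_i+\phi_i),\qquad b=\frac{e_--e_+}2,\qquad \rho=\frac{e_++e_-}2 .$$

In the exceptional case where $\boldsymbol\beta=0$ and $\rho<1$, add $1-\rho$ to $d$. This makes $\rho=1$ and leaves $b$ unchanged. We call $\rho$ the *effective margin* of $\theta$, and $\operatorname{sign}(\mathbf w\cdot\mathbf z+b)$ its *classifier*.

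With these offsets,

$$\phi_i\ge0\quad\text{and}\quad m_i+\phi_i\ge\rho\qquad\text{for all }i. \tag{2.6}$$

The second inequality is tight somewhere in each class. The first is tight somewhere, unless we are in the exceptional case.

## 3 Review of gSMO

Algorithm 1 shows gSMO with the selection rule left open. We use the natural starting point, at which $\mathbf w=0$ and $\mathbf w^*=0$. A *run* is any sequence of points that the algorithm can produce, with arbitrary choices of pairs and arbitrary tie-breaking. In [8], the pair is chosen according to violations of the Karush–Kuhn–Tucker (KKT) conditions.

> **Algorithm 1** gSMO with an arbitrary selection rule.
>
> 1. Set $\alpha_i=0$ and $\beta_i=C$ for all $i$.
> 2. Choose two examples $i\ne j$.
> 3. Maximize $D$ over $\alpha_i,\alpha_j,\beta_i,\beta_j$ subject to (1.3), and return to step 2.

A pair $\{i,j\}$ supports three types of elementary directions. Their slopes follow from (2.5).

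1. The *$\beta$-transfer* from $j$ to $i$ has $u_i^\beta=1$ and $u_j^\beta=-1$. Its slope is $\phi_j-\phi_i$.
2. For $y_i=y_j$, the *$\alpha$-transfer* from $j$ to $i$ has $u_i^\alpha=1$ and $u_j^\alpha=-1$. Its slope is $(m_j+\phi_j)-(m_i+\phi_i)$.
3. For $y_i\ne y_j$, the *conversion* $\mathbf u_{ij}$ has $u_i^\alpha=u_j^\alpha=1$ and $u_i^\beta=-2$. It is feasible iff $\beta_i>0$, and the reverse conversion $-\mathbf u_{ij}$ is feasible iff $\alpha_i,\alpha_j>0$. We have
$$\nabla D\cdot\mathbf u_{ij}=2-m_i+\phi_i-(m_j+\phi_j). \tag{3.7}$$

Every feasible direction on a pair is a nonnegative combination of feasible elementary directions. For equal labels this is immediate. For opposite labels, $u_i^\alpha=u_j^\alpha=t$ and $u_i^\beta+u_j^\beta=-2t$. If $u_i^\beta u_j^\beta\ge0$, we use two conversions of the same sign. Otherwise we use a $\beta$-transfer together with the conversion at the index with the larger $|u^\beta|$.

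Since $D$ is concave, a point is therefore pair-optimal iff no feasible elementary direction has positive slope.

## 4 Fixed points of gSMO

**Lemma 4.1.** *With the offsets of Definition 2.2, a feasible point is pair-optimal iff the following hold for all $i$:*

- (a) *$\beta_i\phi_i=0$ and $\alpha_i(m_i+\phi_i-\rho)=0$;*
- (b) *if $\beta_i>0$, then $m_i\ge2-\rho$;*
- (c) *if $\alpha_i>0$, then $m_i\le1$.*

*Proof.* Condition (a) says that no feasible transfer has positive slope. Assume that it holds. If $\beta_i>0$, the maximum of (3.7) over $j$ in the opposite class is $2-m_i-\rho$. This gives (b). If $\alpha_i>0$, then some $j$ in the opposite class has $\alpha_j>0$. For every such $j$, the slope of $-\mathbf u_{ij}$ is $2(m_i-1)$. This gives (c). ∎

**Theorem 4.1.** *Let $\theta$ be pair-optimal for $C$, with effective margin $\rho$. Then*

$$\frac{\big(\sqrt{\Lambda^2+16}-\Lambda\big)^2}{16}\ \le\ \rho\ \le\ 1+\Lambda. \tag{4.8}$$

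*Moreover, $\theta/\rho$ and $(\mathbf w,b,\mathbf w^*,d)/\rho$ are dual and primal solutions of SVM+ with hyperparameters $C'=C/\rho$ and $\gamma$. In particular, the classifier of $\theta$ is the SVM+ classifier for $C'$.*

*Proof.* By (a) and (c), $m_i\le\min(\rho,1)$ whenever $\alpha_i>0$. Hence (2.4) gives

$$\|\mathbf w\|^2\le\min(\rho,1)\,s,\qquad\text{where }0\le s\le nC. \tag{4.9}$$

Suppose that $\rho<1$. By Definition 2.2, some $\beta_i$ is positive. Choose $j$ in the class of $i$ with $m_j+\phi_j=\rho$, so that $m_j\le\rho$. By (b),

$$2(1-\rho)\le m_i-m_j\le R\|\mathbf w\|.$$

Thus $\mathbf w\neq0$, and (4.9) shows that $\rho>0$ and $2(1-\rho)\le\Lambda\sqrt\rho$. Solving for $\sqrt\rho$ gives the lower bound.

Suppose that $\rho>1$. If $\boldsymbol\alpha=0$, then (a) and (2.4) give $-C\sum_i\phi_i=\gamma\|\mathbf w^*\|^2$. All $\phi_i$ then vanish and $\rho=0$, a contradiction. So each class contains an example with positive $\alpha$. Choose $i$ with $\phi_i=0$, and $j$ in the same class with $\alpha_j>0$. By (2.6), (c) and (4.9),

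$$\rho-1\le m_i-m_j\le R\|\mathbf w\|\le\Lambda.$$

This proves (4.8).

Since $\rho>0$, the point $\theta/\rho$ is dual feasible for $C/\rho$. By (2.6), $(\mathbf w,b,\mathbf w^*,d)/\rho$ is primal feasible. By (2.4), their duality gap is

$$\frac{\|\mathbf w\|^2+\gamma\|\mathbf w^*\|^2+C\sum_i\phi_i-\rho s}{\rho^2}=\frac1{\rho^2}\sum_i\big[\alpha_i(m_i+\phi_i-\rho)+\beta_i\phi_i\big], \tag{4.10}$$

which vanishes by (a). ∎

Formula (4.10) is valid at every feasible point with $\rho>0$. It therefore measures, in $O(n)$ time, how well any such iterate solves SVM+ for $C/\rho$.

The next theorem identifies the solutions that occur in Theorem 4.1.

**Theorem 4.2.** *Let $\theta'=(\boldsymbol\alpha',\boldsymbol\beta')$ be optimal for $C'$, let $m_i'$ be the margins of the primal solution, and put*

$$m_\alpha=\max_{i:\,\alpha_i'>0}m_i'\in[0,1],\qquad m_\beta=\min_{i:\,\beta_i'>0}m_i'\in[1,\infty].$$

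*For $t>0$, the point $t\theta'$ is pair-optimal for $C=tC'$ iff*

$$\frac2{1+m_\beta}\le t\le\frac1{m_\alpha}. \tag{4.11}$$

*If $\boldsymbol\beta'\ne0$, this point is optimal only for $t=1$.*

*Proof.* The ranges of $m_\alpha$ and $m_\beta$ follow from complementary slackness and (2.4). We evaluate slopes at $t\theta'$ with the offsets $tb',td'$, so that $m_i=tm_i'$ and $\phi_i=t\phi_i'$.

By the KKT conditions for $\theta'$, no feasible transfer has positive slope. Each class contains a support vector. Hence, if $\beta_i'>0$, the largest slope of $\mathbf u_{ij}$ is $2-t(1+m_i')$. If $\alpha_i',\alpha_j'>0$, the slope of $-\mathbf u_{ij}$ is $2(tm_i'-1)$. All these slopes are nonpositive iff (4.11) holds.

Now let $i,j$ be support vectors with opposite labels, and let $\beta_k'>0$. The direction $u_i^\alpha=u_j^\alpha=1$, $u_k^\beta=-2$ is feasible with both signs. Its slope is $2(1-t)$, so optimality forces $t=1$. ∎

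If some example has both $\alpha_i'>0$ and $\beta_i'>0$, then the interval (4.11) is the single point $t=1$. For large samples from classes with a smooth boundary, the situation is different.

**Proposition 4.1.** *Let $0\le\delta\le r$. Suppose that every $(\mathbf z_i,\mathbf z_i^*)$ is within distance $r$ of the center of a ball of radius $r-\delta$ contained in the convex hull of its class. Suppose that the solution for $C'$ has $\mathbf w,\mathbf w^*\ne0$, and put*

$$\omega=\arctan\frac{\|\mathbf w\|}{\|\mathbf w^*\|},\qquad g=2r\Big(1-\cos\frac\omega2\Big)-2\delta.$$

*Then $m_\alpha\le1-g\|\mathbf w^*\|$ and $m_\beta\ge1+g\|(\mathbf w,\mathbf w^*)\|$.*

*Proof.* Fix a label $y$ and consider the affine functions

$$f=\frac{y(\mathbf w\cdot\mathbf z+b)+\mathbf w^*\cdot\mathbf z^*+d-1}{\|(\mathbf w,\mathbf w^*)\|},\qquad f^*=\frac{\mathbf w^*\cdot\mathbf z^*+d}{\|\mathbf w^*\|}.$$

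They are nonnegative on the hull of the class, and their gradients are unit vectors at angle $\omega$. So each is at least $r-\delta$ at the center of each ball, and the gradient of $f+f^*$ has norm $2\cos(\omega/2)$. Hence $f+f^*\ge g$ at every example.

If $\alpha_i'>0$, then $f=0$ and $f^*=(1-m_i')/\|\mathbf w^*\|$. If $\beta_i'>0$, then $f^*=0$ and $f=(m_i'-1)/\|(\mathbf w,\mathbf w^*)\|$. ∎

For instance, let each class be sampled from a distribution whose support is a full-dimensional ellipsoid. The ellipsoid is a union of balls of some fixed radius $r$. We may take $\delta$ to be its Hausdorff distance from the sample hull, which tends to zero almost surely. Thus (4.11) eventually contains a fixed neighborhood of $1$, as long as $\omega$ and $\|\mathbf w^*\|$ stay away from zero.

## 5 Convergence results for gSMO

We do not claim that the selection rule of [8] always reaches a pair-optimal point. The following variant of maximum-gain selection [3] does.

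At each iteration, compute five *pivots*:

- an index that maximizes $\partial D/\partial\beta_i$;
- in each class, an index that maximizes $\partial D/\partial\alpha_i$;
- in each class, an index that maximizes $\alpha_i$.

Among the at most $5n$ pairs containing a pivot, choose one whose update increases $D$ the most. Each subproblem is solvable in constant time [8, Sec. 6], so an iteration takes $O(n)$ operations and kernel evaluations.

**Theorem 5.1.** *Under this rule, all limit points of a run are pair-optimal, and they have the same $(\mathbf w,b,\mathbf w^*,d,\rho)$.*

*Proof.* Take a subsequence converging to $\bar\theta$ on which the pivots are constant. By continuity they are also pivots at $\bar\theta$. Suppose that $\bar\theta$ is not pair-optimal. The proof of Lemma 4.1 then gives a feasible elementary direction with positive slope on a pair containing a pivot. A fixed short step in this direction is feasible, and gains a fixed positive amount, at all feasible points near $\bar\theta$. So infinitely many iterations gain at least this amount, contradicting the boundedness of $D$.

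Let $\Psi(\sigma)$ be the maximum of $D$ over the feasible points with $s=\sigma$. This function is concave. By (2.5), (2.6) and (a), a pair-optimal point satisfies $D=\Psi(s)$. All limit points have the same value of $D$. If this value is optimal, they have the same $s$. Otherwise, concavity leaves at most two possible values of $s$.

An exact maximization over a pair gains at least $\frac12\|\Delta\mathbf w\|^2+\frac\gamma2\|\Delta\mathbf w^*\|^2$. Hence the increments of $\mathbf w$ and $\mathbf w^*$ tend to zero, and so do those of $s$. The limit values of $s$ therefore form an interval, which must be a single point.

All limit points thus maximize $D$ for the same $s$, and strict convexity gives them the same $\mathbf w,\mathbf w^*$. Finally, $s,\mathbf w,\mathbf w^*$ determine $b,d,\rho$. ∎

## 6 Training sets on which every rule fails

In this section and the next, $z_i$ and $z_i^*$ are real numbers. Write $v_i=y_iz_i$ and let $1\le a<L$. An example is *easy* if $v_i=L$ and $z_i^*=0$. It is *hard* if $1\le v_i\le a$ and $1\le z_i^*\le2$. Put

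$$\mu=C\sum_iz_i^*,\qquad S=\frac2{L+1},\qquad U=S+\mu,$$

$$A=\sum_{\text{hard}}\alpha_i,\qquad B=\sum_{\text{hard}}\beta_i,\qquad E=L\sum_{\text{easy}}\alpha_i.$$

**Lemma 6.1.** *Suppose that every example is easy or hard, and that*

$$a^2U+U/\gamma<1,\qquad (L-a)S\ge4U/\gamma. \tag{6.12}$$

*Then every iterate of every run satisfies $A+B+E\le U$. Consequently $s\le U$, $0\le w\le aU$ and $|w^*|\le2U/\gamma$.*

*Proof.* At any feasible point,

$$s\le A+E\le w\le a(A+E),\qquad A+B-\mu\le\gamma w^*\le2(A+B)-\mu. \tag{6.13}$$

This gives the consequences. We prove by induction that

$$B\le\mu,\qquad E\le S,\qquad A+B+E\le U.$$

These inequalities hold at the start. Consider an update of a pair $\{i,j\}$. All quantities below are evaluated after the update, when no feasible direction on this pair has positive slope.

*Case 1: both examples are hard.* Then $A+B$ and $E$ are unchanged. If the labels agree, $B$ is unchanged too. If they differ, the slope of $\mathbf u_{ij}$ is

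$$2-(v_i+v_j)w+w^*(z_i^*-z_j^*)\ge2-2a^2U-2U/\gamma>0,$$

and the same holds for $\mathbf u_{ji}$. Both directions must be infeasible. So $\beta_i=\beta_j=0$, and $B$ has not grown.

*Case 2: example $i$ is easy.* We establish two claims.

*(I) If $B$ has grown, then $A+B\le\mu$.* Here $j$ is hard and $\beta_j>0$. The $\beta$-transfer from $j$ to $i$ is feasible, so its slope $w^*z_j^*$ is nonpositive. The claim follows from (6.13).

*(II) If $A+E$ has grown, then $w\le S$.* If the labels differ, both $\alpha_i$ and $\alpha_j$ have grown. Then $-\mathbf u_{ij}-\mathbf u_{ji}$ is feasible, which gives $(L+v_j)w\le2$.

If the labels agree, then $j$ is hard, $\alpha_i$ has grown and $\alpha_j$ has fallen. Either $B$ has grown and (I) applies, or $A+B$ has fallen. In both cases $A+B\le U$, so $w^*\le2U/\gamma$. The $\alpha$-transfer from $i$ to $j$ is feasible, and therefore

$$(L-a)w\le(L-v_j)w\le w^*z_j^*\le4U/\gamma\le(L-a)S.$$

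This proves (II).

Claim (I) preserves $B\le\mu$. Since $E$ can grow only when $A+E$ grows, claim (II) preserves $E\le S$. If $B$ has grown, then $(A+B)+E\le\mu+S$. If $A+E$ has grown, then $(A+E)+B\le S+\mu$. Otherwise $A+B+E$ has not grown. ∎

**Example.** Take $C=1/4$, $\gamma=2$ and the four examples

$$(z,z^*,y)=(1,1,1),\quad(-1,1,-1),\quad(15,0,1),\quad(-15,0,-1).$$

The KKT conditions hold at $\boldsymbol\alpha=(\frac5{12},\frac5{12},0,0)$, $\boldsymbol\beta=(0,0,\frac1{12},\frac1{12})$, with $w=5/6$, $w^*=1/6$ and $b=d=0$. Lemma 6.1 applies with $a=1$, $L=15$ and $U=5/8$. So every iterate has $w\le5/8$ under every selection rule, including the one in [8].

For instance, updating the first two examples leads to $\boldsymbol\alpha=(\frac14,\frac14,0,0)$, $\boldsymbol\beta=(0,0,\frac14,\frac14)$. This point is pair-optimal with $\rho=1/2$, although the aSMO direction on $\alpha_1,\alpha_2,\beta_3$ has slope $1$.

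In this example the classifier is unharmed. In general it is not.

**Theorem 6.1.** *For every $\eta\in(0,1/6)$ there are constants $N,\gamma>0$ and a distribution on five points $(z,z^*,y)$ with the following property. Draw $n$ i.i.d. examples and set $C=N/n$. With probability tending to one as $n\to\infty$:*

1. *the SVM+ classifier has test error $0$;*
2. *every pair-optimal limit point of every run of gSMO has test error at least $1/2-3\eta$.*

*In particular, no run has an optimal limit point.*

*Proof.* We use the following distribution.

| point | $z$ | $z^*$ | $y$ | probability |
|---|---|---|---|---|
| $P_1$ | $1$ | $1+2\eta$ | $+1$ | $1/2-3\eta$ |
| $P_2$ | $a$ | $1$ | $+1$ | $\eta$ |
| $P_3$ | $-1$ | $1+\eta$ | $-1$ | $\eta$ |
| easy | $\pm L$ | $0$ | $\pm1$ | $1/4+\eta/2$ each |

The mean of $z^*$ is $\nu=1/2-5\eta^2$. Let $c=1+\eta/2$. Since $0<\nu<1/2$, we can fix $a>5$ so large that

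$$(1-2\nu)(a^2-1)>4(c-\nu),\qquad (a-1)\Big(c-\frac{\nu}{\nu+1/2}\Big)<(a-3)(c-\nu). \tag{6.14}$$

Set $\gamma=2\eta(c-\nu)/(a^2-1)$ and $N=4/L$.

Assume that all five points occur in the sample, and let $\hat\nu$ be the sample mean of $z^*$. Below, $o(1)$ refers to $L\to\infty$ and $\hat\nu\to\nu$, uniformly in $n$ and in the run. The argument thus applies to one fixed large $L$ and all $\hat\nu$ in a fixed neighborhood of $\nu$. The law of large numbers then gives the statement about probability.

We have $\mu=N\hat\nu$ and $U<N(\hat\nu+1/2)<N$. Condition (6.12) holds for large $L$.

For $w>0$, write $t=\eta w^*/w$. Suppose that both minima $e_\pm$ are attained at hard examples. Then the classifier is $\operatorname{sign}(z-z_0)$, where

$$z_0=\frac{e_+-e_-}{2w}=\frac12\min(t,\ a-1-t). \tag{6.15}$$

The first term of the minimum corresponds to $P_1$, and the second to $P_2$.

*The solution of SVM+.* Put $\alpha=N/2$ on one copy of $P_2$ and on one copy of $P_3$, and set all other variables to zero. Then

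$$w=N(a+1)/2,\qquad \gamma w^*=N(c-\hat\nu),\qquad t=a-1+o(1).$$

The quantity $v_iw+w^*z_i^*$ equals $2(a+1)$ at easy examples and is $o(1)$ at hard ones. Since $t>(a-1)/2$, the two minima are attained at $P_2$ and $P_3$. We are in the exceptional case of Definition 2.2, so $\rho=1$, and the gap (4.10) is zero. Hence this point is optimal. By (6.15), $z_0=o(1)$, and all five points are classified correctly.

*The limit points of gSMO.* Consider a pair-optimal limit point. The bounds of Lemma 6.1 hold there, so $w$ and $w^*$ are $o(1)$. The easy examples carry $\beta$-mass at least $N-U>0$. Take an easy $i$ with $\beta_i>0$ and a hard $j$ with the opposite label. The slope of $\mathbf u_{ij}$ is nonpositive, so $(L+v_j)w+w^*z_j^*\ge2$. Hence

$$Lw\ge2-o(1),\qquad\text{that is,}\qquad w\ge N\big(1/2-o(1)\big).$$

It follows that the minima $e_\pm$ are attained only at hard examples. So (6.15) applies, and by (a) no easy example has positive $\alpha$. We show that $2<t<a-3$.

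Suppose that $t\le2$. Then $t<(a-1)/2$, so the copies of $P_2$ have $\alpha=0$, and $w=A$. By (6.13) and (6.14),

$$t\ge\frac\eta\gamma\Big(1-\frac{N\hat\nu}{w}\Big)\ge\frac{(1-2\nu)(a^2-1)}{2(c-\nu)}-o(1)>2,$$

a contradiction.

Suppose that $t\ge a-3$. Then $t>(a-1)/2$, so the copies of $P_1$ have $\alpha=0$. Also $w^*>0$, so by (a) all hard examples have $\beta=0$. Thus $w=s(a+1)/2$ and $\gamma w^*=cs-N\hat\nu$. Since $s<N(\hat\nu+1/2)$, (6.14) gives

$$t=\frac{a-1}{c-\nu}\Big(c-\frac{N\hat\nu}s\Big)\le\frac{a-1}{c-\nu}\Big(c-\frac{\hat\nu}{\hat\nu+1/2}\Big)<a-3,$$

again a contradiction.

By (6.15), $z_0>1$, so $P_1$ is misclassified. ∎

## 7 Tightness of the bounds

**Theorem 7.1.** *Fix $\Lambda>0$ and $\varepsilon>0$, and let $\rho_-$ be the lower bound in (4.8). Among the SVM+ problems with $R\sqrt{nC}=\Lambda$:*

1. *there is one for which every pair-optimal limit point of every run has $\rho<\rho_-+\varepsilon$;*
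2. *there is one for which some run reaches a pair-optimal point with $\rho>1+\Lambda-\varepsilon$.*

*Proof.* In both constructions $n$ is even, and the examples come in pairs $(z,z^*,y)=(\pm v,z^*,\pm1)$.

*Part 1.* Let $L_0>1$ solve $2(L_0-1)^2/(L_0+1)=\Lambda^2$. The number $2/(L_0+1)$ satisfies $4(1-\rho)^2=\Lambda^2\rho$ and is less than one, so it equals $\rho_-$.

Take $L\in(1,L_0)$. Use one pair with $(v,z^*)=(1,1)$, and let all other pairs have $(v,z^*)=(L,0)$. Then $R=L-1$, and we set $nC=\Lambda^2/(L-1)^2$. Since $L<L_0$, we have $nC>S$. For large $n$ and $\gamma$, we also have $U=S+2C<nC$, and (6.12) holds with $a=1$.

At any limit point $s\le U<nC$, so $\boldsymbol\beta\ne0$ and the exceptional case does not occur. Averaging (2.6) over the two hard examples gives

$$\rho\le w+\max(w^*,0)\le U+2U/\gamma.$$

The right side tends to $2/(L+1)$ as $n,\gamma\to\infty$. It remains to take $L$ close to $L_0$. Runs with pair-optimal limit points exist by Theorem 5.1.

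*Part 2.* Let $\eta>0$ be small and $n\ge6$. Set

$$L=1+\Lambda(1+\eta),\qquad \zeta=\frac\eta L,\qquad nC=\frac1{(1+\eta)^2},\qquad \gamma=\frac{(n-4)\zeta}{(n-2)(L-1)}.$$

Use one *inner* pair with $(v,z^*)=(1,1)$ and one *outer* pair with $(v,z^*)=(L,0)$. The remaining *middle* pairs have $(v,z^*)=(1+\eta,1-\zeta)$. For small $\eta$ we have $R=L-1$, so $R\sqrt{nC}=\Lambda$.

First update the inner pair and each middle pair. The two members of a pair have the same $z^*$, so $w^*$ remains zero. Throughout these updates $vw<(1+\eta)^2nC=1$, so the conversions have positive slope. Each of these examples therefore ends with $\alpha=C$ and $\beta=0$. From now on $s=(n-2)C$.

Next update each middle example together with the inner example of its class. Throughout this phase,

$$w\ge s,\qquad 0\le w^*\le(n-4)C\zeta/\gamma=(L-1)s.$$

The $\alpha$-transfer to the inner example has slope $\eta w-\zeta w^*>0$, so each update moves all of the mass.

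At the end, $w=s$, $w^*=(L-1)s$ and $b=d=0$. The vector $\boldsymbol\alpha$ is supported on the inner pair, and $\boldsymbol\beta$ on the outer pair. The sum $m_i+\phi_i$ equals $Ls$ on both of these pairs and is larger on the middle pairs. Hence (a) holds, with

$$\rho=Ls=\frac{L(1-2/n)}{(1+\eta)^2}.$$

This tends to $1+\Lambda$ as $\eta\to0$ and $n\to\infty$. Once $\rho\ge1$, condition (b) holds because the outer margins equal $\rho$. Condition (c) holds because the inner margins equal $s<1$. By Lemma 4.1, the point is pair-optimal. ∎

## 8 Conclusions

When it is run until no pair of examples can be improved, gSMO returns a genuine SVM+ classifier, but it does not control the value of $C$. For large $\Lambda$, the value actually used can be as small as about $\sqrt{C/n}/R$ and as large as about $nR^2C^2/4$. A validation search over such outputs still compares valid SVM+ classifiers, each of which should be reported with the value $C/\rho$. When a prescribed $C$ is required, two-example updates alone are insufficient.

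Our results assume exact arithmetic, and we have run no experiments. In particular, we do not know whether this effect explains the difference between the test errors of gSMO and aSMO observed in [8]. Proposition 4.1 gives natural conditions under which the traps exist, but it leaves open how often a run falls into them. It is also open whether every SVM+ classifier is the limit of some run for some value of $C$.

## References

[1] F. Cai and V. Cherkassky. Generalized SMO algorithm for SVM-based multitask learning. *IEEE Trans. on Neural Networks and Learning Systems*, 23(6):997–1003, 2012.

[2] C.-C. Chang and C.-J. Lin. Training ν-support vector classifiers: theory and algorithms. *Neural Computation*, 13(9):2119–2147, 2001.

[3] T. Glasmachers and C. Igel. Maximum-gain working set selection for SVMs. *JMLR*, 7:1437–1466, 2006.

[4] M. Lapin, M. Hein, and B. Schiele. Learning using privileged information: SVM+ and weighted SVM. *Neural Networks*, 53:95–108, 2014.

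[5] W. Li, D. Dai, M. Tan, D. Xu, and L. Van Gool. Fast algorithms for linear and kernel SVM+. In *CVPR*, 2016.

[6] N. List and H. U. Simon. General polynomial time decomposition algorithms. *JMLR*, 8:303–321, 2007.

[7] I. Necoara and A. Patrascu. A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. *Computational Optimization and Applications*, 57:307–337, 2014.

[8] D. Pechyony, R. Izmailov, A. Vashist, and V. Vapnik. SMO-style algorithms for learning using privileged information. In *DMIN*, 2010.

[9] J. Platt. Fast training of Support Vector Machines using Sequential Minimal Optimization. In *Advances in Kernel Methods: Support Vector Learning*, pages 185–208. MIT Press, 1999.

[10] B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett. New support vector algorithms. *Neural Computation*, 12(5):1207–1245, 2000.

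[11] P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *Journal of Optimization Theory and Applications*, 140:513–535, 2009.

[12] V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. *Neural Networks*, 22(5-6):544–557, 2009.

[13] V. Vapnik, A. Vashist, and N. Pavlovich. Learning using hidden information: Master class learning. In *Proceedings of NATO Workshop on Mining Massive Data Sets for Security*, pages 3–14, 2008.
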